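# A damped variant of Newton's method at multiple roots: convergence up to multiplicity four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration

$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),$$

where $h$ is a constant, near a multiple solution of $0\in f(x)+F(x)$. For a smooth square system in $\mathbb R^n$ with $F=\{0\}$, we prove that every root of multiplicity at most four attracts an open set of starting points once $h$ is large enough, although Newton's method ($h=1$) can be repelled by a triple root. The result extends to polyhedral variational inequalities under strict complementarity. The bound four is optimal. For an analytic system in two unknowns, we also settle the case of a root of corank one and multiplicity $m\ge4$ at which an explicit number $\chi$ is nonzero. If $m$ is even or $\chi>0$, every $h>3/2$ gives convergence from an open set, with errors of order $k^{-3/(m-3)}$. Otherwise, for every $h>1$, only a null set of starting points leads to the root.

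*Keywords and phrases.* Damped Newton method, multiple root, irregular singularity, generalized equation, sublinear convergence.

*Mathematics Subject Classification.* Primary: 65H10, 49M15. Secondary: 49J53, 65K15.

## 1. Introduction

Let $f$ be a smooth function from an open set $\Omega\subset\mathbb R^n$ into $\mathbb R^n$, and let $F$ be a set-valued map. We are concerned with the inclusion

$$0\in f(x)+F(x) \tag{1}$$

in two cases:

- $F=\{0\}$, so that (1) is a square system of equations;
- $F$ is the normal cone to a polyhedron, which covers complementarity problems and Karush–Kuhn–Tucker systems.

Dontchev [4] proved that Newton's method for (1) converges quadratically under Aubin continuity. In [10], Jean-Alexis and Pietrus inserted a constant $h$ and studied

$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}). \tag{2}$$

For $F=\{0\}$, this reads

$$f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)=0. \tag{3}$$

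Their motivation was the classical correction for a multiple root, due to Schröder [16]. However, their Aubin condition forces $\nabla f$ to be invertible at the solution when $F=\{0\}$, so multiple roots are not covered. Moreover, Schröder's constant multiplies the Newton step, whereas the constant in (3) divides it. With $h>1$, the method therefore meets a multiple root with *shorter* steps. In one variable, this only slows the convergence. We ask whether, in several variables, it can restore convergence that Newton's method has lost.

Newton's method at singular roots was analysed by Reddien [15], by Decker, Keller and Kelley [2, 3] and by Griewank [6]. Under a regularity condition on higher derivatives, it converges linearly from a starlike domain. Izmailov, Kurennoy and Solodov [9] extended this theory to nonisolated solutions. Accelerations based on longer steps or on extrapolation are studied in [1, 7, 11], again under regularity conditions. Without regularity, Griewank and Osborne [8] showed that the iteration may diverge or behave chaotically. Their system

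$$\tfrac{29}{16}s^3-2sy=0,\qquad y-s^2=0 \tag{4}$$

is the standard example of a triple root which repels Newton's method. The usual remedy is deflation [12, 13], which replaces the system by another one built from its derivatives. A constant relaxation has been studied in one complex variable (see [14]), but we know of no analysis of its effect at irregular roots of systems.

We prove that, for $F=\{0\}$, the answer changes between multiplicities four and five.

- Every root of multiplicity at most four attracts an open set for all large $h$, in any dimension and with no regularity condition. For (4), any $h\ge17$ works.
- At higher multiplicities we give two sufficient conditions, one for linear and one for sublinear convergence.
- In two unknowns, and for analytic $f$, the second condition is also necessary at generic roots of corank one. In particular, every $h>1$ fails on an open class of roots of multiplicity five.

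The attracted sets are in general not neighborhoods of the root, and this cannot be avoided (see Section 2). The idea of splitting the iteration into a radial motion and a map on directions comes from [6, 8]. We combine it with weighted principal parts, a standard tool of singularity theory.

Section 2 contains definitions and lemmas. Section 3 proves the convergence results and applies them to variational inequalities. Section 4 shows that they are sharp. We write $\lambda=1/h$, and $T_h(x)=x-\lambda\nabla f(x)^{-1}f(x)$ wherever $\nabla f(x)$ is invertible.

## 2. Preliminaries

We place the root at the origin.

**Definition 2.1.** *The multiplicity of the root is $m=\dim\mathbb R[[x]]/(f_1,\dots,f_n)$, each $f_i$ being replaced by its Taylor series. Its corank is $r=\dim\ker\nabla f(0)$.*

**Definition 2.2.** *A convergence domain for $h$ is a nonempty open set $W$ such that $\nabla f$ is invertible on $W$, $T_h(W)\subset W$, and $T_h^k(x)\to0$ for every $x\in W$. The root is $h$-attracting if each of its neighborhoods contains a convergence domain.*

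One cannot require $W$ to be a ball, or even a cone. For $f(y,s)=(y,s^4+y^2)$, the step (3) satisfies $4s^3(s_+-s)=\lambda(y^2-s^4)$. It is bounded only where $y^2=O(|s|^3)$, and this set has density zero at the root.

The method is invariant under linear changes of the unknowns and of the equations. We may thus write $x=(y,s)\in\mathbb R^{n-r}\times\mathbb R^r$ and assume that $\nabla f(0)(y,s)=(y,0)$. Let $u$ denote the first $n-r$ components of $f$. Then $(u,s)$ is a system of local coordinates, and

$$f=(u,\,g(u,s)),\qquad u=y+O(\|x\|^2),\qquad \nabla g(0)=0. \tag{5}$$

The multiplicity is the dimension of the quotient of $\mathbb R[[s]]$ by the components of $g(0,s)$.

If $r=1$ and $m<\infty$, then $g(0,s)=cs^m+O(s^{m+1})$ with $c\ne0$. In this case we put

$$\kappa=\tfrac12\,\partial_s^2u(0),\qquad a=\partial_u\partial_sg(0),\qquad \chi=\frac{\langle a,\kappa\rangle}{c}, \tag{6}$$

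where $u$ is differentiated as a function of $(y,s)$. The vector $\kappa$ measures the curvature of the curve $u=0$.

**Lemma 2.1.** *Let $r=1$ and $m<\infty$. Near $0$, the matrix $\nabla f(x)$ is invertible if and only if $g_s\neq0$, and*

$$
\begin{aligned}
g-g_uu&=cs^m+O(|s|^{m+1}+\|u\|^2),\\
g_s&=mcs^{m-1}+\langle a,u\rangle+O(|s|^m+\|u\|\,\|x\|).
\end{aligned}\tag{7}
$$

*If $x_+$ follows $x$ in (3) and $\Delta=s_+-s$, then*

$$g_s\Delta=-\lambda(g-g_uu). \tag{8}$$

*If moreover $\Delta$ is small, then*

$$u_+=(1-\lambda)u+\kappa\Delta^2+O\big((\|x\|+|\Delta|)\Delta^2+\|u\|\,|\Delta|+\|u\|^2\big). \tag{9}$$

*Proof.* The first assertion follows from the chain rule, and (7) from Taylor's formula in $u$. With $v=x_+-x$, equation (3) becomes

$$\nabla u(x)v=-\lambda u,\qquad g_u\nabla u(x)v+g_s\Delta=-\lambda g.$$

This gives (8). Since $\nabla u(x)=(I,0)+O(\|x\|)$, the $y$-component of $v$ is $O(\|u\|+\|x\|\,|\Delta|)$. Substituting in

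$$u_+=u+\nabla u(x)v+\tfrac12\nabla^2u(x)[v,v]+O(\|v\|^3)$$

gives (9). ∎

Give each variable $x_j$ a weight $w_j>0$, so that $x^\alpha$ has weight $\sum_j\alpha_jw_j$. Suppose that the Taylor series of $f_i$ has no monomial of weight less than $d_i>0$, and let $P_i$ be the sum of its terms of weight $d_i$. We call $P=(P_1,\dots,P_n)$ the *principal part* of $f$. For $t>0$, put

$$D_t=\operatorname{diag}(t^{w_j}),\qquad E_t=\operatorname{diag}(t^{d_i}),\qquad f^t=E_t^{-1}\circ f\circ D_t .$$

**Lemma 2.2.** *We have $P\circ D_t=E_t\circ P$. Let $\beta>0$ be such that all the other monomials of each $f_i$ have weight at least $d_i+\beta$. Then $f^t=P+O(t^\beta)$ in the $C^1$ norm on bounded sets, as $t\to0$. Moreover,*

$$T_h(D_t\xi)=D_t\big(\xi-\lambda\nabla f^t(\xi)^{-1}f^t(\xi)\big).$$

*Proof.* The two identities follow from homogeneity and linear invariance. The estimate follows from Taylor's formula at a sufficiently high order. ∎

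We also use two known results.

**Lemma 2.3** (stable manifold theorem, see [17]). *Let $G$ be a smooth local diffeomorphism of the plane with a fixed point $p$, at which the eigenvalues satisfy $0<\mu_1<1<\mu_2$. There is a smooth curve through $p$ which contains all but finitely many points of every orbit converging to $p$.*

**Lemma 2.4** (reduction lemma, [5, Lemma 2E.4]). *Let $K$ be a polyhedron, let $\bar v\in N_K(\bar x)$, and let $L$ be the intersection of the tangent cone to $K$ at $\bar x$ with $\bar v^\perp$. For $(z,w)$ near $(0,0)$, we have $\bar v+w\in N_K(\bar x+z)$ if and only if $w\in N_L(z)$.*

## 3. Convergence analysis

In this section, except in Corollary 3.1, we take $F=\{0\}$ and assume:

**(H1)** $f$ is of class $C^\infty$ near $0$, and $f(0)=0$.

**(H2)** The multiplicity $m$ of this root is finite.

Our main result is the following.

**Theorem 3.1.** *Suppose that (H1) and (H2) hold and that $m\le4$. Then the root is $h$-attracting for all sufficiently large $h$. More precisely:*

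*(i) If $r=1$, $m=4$ and $\chi\ne0$, it is $h$-attracting for every $h>3/2$. In the coordinates (5), the iterates in a suitable convergence domain satisfy $\|x_k\|\sim27|\chi|h^2k^{-3}$.*

*(ii) In all other cases, there are positive constants $h_0,\gamma,C$ such that each neighborhood of $0$ contains a set $W$ which is a convergence domain for every $h\ge h_0$, and on which $\|x_k\|\le C(1-\gamma/h)^k$.*

The proof rests on three propositions, in which the multiplicity is not restricted to be at most four.

**Proposition 3.1.** *Suppose that, in some linear coordinates and for some weights, $f$ has a principal part $P$ with $d_i<d_n$ for all $i<n$. Suppose that there is a point $p$ such that*

$$P_1(p)=\dots=P_{n-1}(p)=0,\qquad P_n(p)\ne0,\qquad \det\nabla P(p)\ne0 .$$

*Then the conclusion of Theorem 3.1(ii) holds.*

*Proof.* After scaling $f_n$, we have $P(p)=(0,1)$. Let $V$ be an open neighborhood of $p$ on which $P$ is a diffeomorphism, with inverse $\phi$. Fix $\delta>0$ such that $P(V)$ contains every point $(z,1)$ with $\|z\|_\infty\le\delta$. Put

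$$W=\{D_t\,\phi(z,1):\ \|z\|_\infty<\delta,\ 0<t<t_0\}.$$

Since $P(D_t\phi(z,1))=E_t(z,1)$, the map $(t,z)\mapsto D_t\phi(z,1)$ is a local diffeomorphism. Hence $W$ is open.

Let $x=D_t\xi\in W$ with $\xi=\phi(z,1)$, and set $\varepsilon=\lambda+t_0^\beta$. The estimates below are uniform for small $\varepsilon$. By Lemma 2.2, $\nabla f(x)$ is invertible and $T_h(x)=D_t\xi_+$, where

$$\xi_+=\xi-\lambda\nabla P(\xi)^{-1}P(\xi)+O(\lambda t_0^\beta).$$

Consequently,

$$P(\xi_+)=(1-\lambda)(z,1)+O(\lambda\varepsilon).$$

Define

$$\tau=P_n(\xi_+)^{1/d_n}=1-\frac{\lambda}{d_n}+O(\lambda\varepsilon),\qquad \xi'=D_\tau^{-1}\xi_+ .$$

We have $\xi'-\xi=O(\lambda)$, so $\xi'\in V$. Furthermore $P(\xi')=(z',1)$, with

$$z_i'=\tau^{-d_i}P_i(\xi_+)=\Big(1-\lambda\Big(1-\frac{d_i}{d_n}\Big)\Big)z_i+O(\lambda\varepsilon).$$

The numbers $1-d_i/d_n$ are positive. Hence, for $\varepsilon$ small, $\|z'\|_\infty<\delta$ and $\tau\le1-\lambda/(2d_n)$. It follows that

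$$T_h(x)=D_{\tau t}\,\phi(z',1)\in W.$$

The parameter $t$ decreases by at least the factor $1-\lambda/(2d_n)$ at each step, and $\|x\|=O(t^{\min w_j})$. This gives the rate. Finally, $W$ shrinks to the origin as $t_0\to0$. ∎

The next case is the regular one, which is known for $h=1$ [3, 6, 15].

**Proposition 3.2.** *Let $r\ge1$, and let $q$ be the quadratic part of $s\mapsto g(0,s)$. If $\det\nabla q$ is not identically zero, the conclusion of Theorem 3.1(ii) holds with $h_0=1$.*

*Proof.* Give weight $3/2$ to $y$ and weight $1$ to $s$. The principal part is $(y,q(s))$, and Lemma 2.2 applies with $\beta=1/2$. Choose a unit vector $\theta_0$ and $\delta>0$ such that $\nabla q(\theta)$ is invertible for $\|\theta-\theta_0\|\le\delta$.

Write $x=D_t(\eta,\theta)$ with $t=\|s\|$, and suppose that $\|\eta\|<1$ and $\|\theta-\theta_0\|<\delta$. By Euler's identity $\nabla q(\theta)\theta=2q(\theta)$,

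$$T_h(x)=D_t\Big[\big((1-\lambda)\eta,\ (1-\lambda/2)\theta\big)+O(\lambda t^{1/2})\Big].$$

For $0<\lambda\le1$, we have $(1-\lambda)(1-\lambda/2)^{-3/2}\le1-\lambda/4$. Thus, for small $t$, the coordinates $(t',\eta',\theta')$ of $T_h(x)$ satisfy

$$t'\le(1-\lambda/4)t,\qquad \|\eta'\|\le(1-\lambda/4)\|\eta\|+C\lambda t^{1/2},\qquad \|\theta'-\theta\|\le C\lambda t^{1/2}.$$

The first inequality gives $t^{1/2}-t'^{1/2}\ge\lambda t^{1/2}/8$. Therefore, for small $t_0$, the open set defined by

$$0<t<t_0,\qquad\|\eta\|<1,\qquad\|\theta-\theta_0\|+8Ct^{1/2}<\delta$$

is invariant and has the required properties. ∎

In the third case, the convergence is no longer linear.

**Proposition 3.3.** *Let $r=1$, $m\ge4$ and $\chi\ne0$, and suppose that $m$ is even or that $\chi>0$. For every $h>3/2$, the root is $h$-attracting. In the coordinates (5), the iterates in a suitable convergence domain satisfy*

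$$\|x_k\|\sim\left(\frac{27\,|\chi|\,h^2}{(m-3)^3k^3}\right)^{1/(m-3)}. \tag{10}$$

*Proof.* Dividing $g$ by $c$, we may assume that $c=1$. When $m$ is even, the change $s\mapsto-s$ reverses the sign of $\chi$. We may thus assume that $\chi=\langle a,\kappa\rangle>0$.

Consider the map

$$\Phi(U)=(1-\lambda)U+\frac{\lambda^2\kappa}{\langle a,U\rangle^2},\qquad U\in\mathbb R^{n-1}.$$

It fixes $U_*=\lambda(\lambda\chi)^{-2/3}\kappa$, and $\langle a,U_*\rangle=(\lambda\chi)^{1/3}$. Its derivative at $U_*$ is

$$(1-\lambda)I-2\lambda\chi^{-1}\kappa a^{\mathsf T}.$$

This matrix acts as $1-\lambda$ on $a^\perp$ and as $1-3\lambda$ on $\mathbb R\kappa$. Since $0<\lambda<2/3$, there are a norm $|\cdot|$, a number $\vartheta<1$ and an open ball $B$ centered at $U_*$ such that

$$|\Phi(U)-U_*|\le\vartheta|U-U_*|\qquad(U\in B).$$

We take $B$ so small that $\langle a,U\rangle$ has a positive lower bound on it. Put

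$$W=\{x:\ 0<s<s_0,\ \ U:=s^{-2m/3}u\in B\}.$$

On $W$ we have $\|x\|=O(s)$. As $m\ge4$, the estimates (7) give

$$g-g_uu=s^m(1+O(s)),\qquad g_s=s^{2m/3}\big(\langle a,U\rangle+O(s^{1/3})\big).$$

Hence $\nabla f$ is invertible on $W$ when $s_0$ is small, and (8) yields

$$\Delta=-\lambda s^{m/3}\big(\langle a,U\rangle^{-1}+O(s^{1/3})\big). \tag{11}$$

In particular, $0<s_+<s$ and $s_+/s=1+O(s^{1/3})$. The remainder in (9) is $O(s^{2m/3+1})$. Dividing (9) by $s_+^{2m/3}$, we obtain

$$U_+=\Phi(U)+O(s^{1/3}).$$

So $W$ is invariant for small $s_0$. Along an orbit in $W$, relation (11) forces $s_k\to0$, and then $U_k\to U_*$. Therefore

$$s_{k+1}=s_k-(b+o(1))s_k^{m/3},\qquad b=(\chi h^2)^{-1/3}.$$

With $\nu=(m-3)/3$, this gives $s_{k+1}^{-\nu}-s_k^{-\nu}\to\nu b$, hence $s_k\sim(\nu bk)^{-1/\nu}$. Since $y_k=O(s_k^2)$, formula (10) follows. ∎

*Proof of Theorem 3.1.* Assertion (i) is Proposition 3.3 with $m=4$. We prove (ii).

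If $r=0$, then $T_h(x)=(1-\lambda)x+\lambda\,O(\|x\|^2)$, and small balls are convergence domains for all $h\ge1$.

Let $r\ge1$, and let $\rho\le r$ be the dimension of the span of the components of $q$. Counting monomials of degree at most two gives

$$m\ge1+r+\frac{r(r+1)}2-\rho .$$

Thus $r\le2$. If $r=2$, then $\rho=2$. The Jacobian of two linearly independent binary quadratic forms is not identically zero: at $(1,t)$ it is twice the Wronskian of $q_1(1,t)$ and $q_2(1,t)$. So Proposition 3.2 applies. It also applies if $r=1$ and $m=2$.

There remain the cases where $r=1$ and either $m=3$, or $m=4$ and $\chi=0$. Give weight $1$ to $s$, and a common weight $w_i$ to $y_i$ and $u_i$, chosen as follows.

- If $m=3$, or if $m=4$ and $a=0$, take all $w_i=2$.
- If $m=4$ and $a\ne0$, apply the same linear map to $y$ and $u$ so that $\langle a,u\rangle=u_1$. Then $\kappa_1=0$, because $\chi=0$. Take $w_1=3$, and $w_i=2$ for $i>1$.

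Put $d_i=w_i$ for $i<n$ and $d_n=m$. Then $d_i<d_n$ for $i<n$.

Every monomial of degree at least two has weight at least $3$, except $s^2$, which has weight $2$. Hence $u_i$ has no term of weight less than $w_i$. Its principal part $P_i$ is the sum of $y_i$ and a polynomial in variables of smaller weight. So $(P_1,\dots,P_{n-1},s)$ is a global change of coordinates, with Jacobian $1$.

Among the monomials of degree at least two in $(u,s)$, the only one of weight less than $3$ is $s^2$. Those of weight less than $4$ are $s^2$, $s^3$ and the $su_i$ with $w_i=2$. By our choices, $g$ therefore has no term of weight less than $m$. If $g_m$ denotes its part of weight $m$, then

$$P_n=g_m(P_1,\dots,P_{n-1},s),\qquad g_m(0,s)=cs^m.$$

Let $p$ be the point where $P_1=\dots=P_{n-1}=0$ and $s=1$. Then $P_n(p)=c$ and $\det\nabla P(p)=mc$. Proposition 3.1 completes the proof. ∎

To illustrate the theorem, take $c>0$ and

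$$f(y,s)=\big(y-s^2,\ cs^3+s(y-s^2)\big).$$

For $c=3/32$, this is system (4) up to a linear change of the equations. For $s\ne0$, put $z=3+u/(cs^2)$. The method is exactly

$$s_+=\Big(1-\frac\lambda z\Big)s,\qquad z_+=R(z):=3+\frac{(1-\lambda)(z-3)z^2-\lambda^2/c}{(z-\lambda)^2}.$$

Let $h>1$. The function $R$ is increasing on $[5/2,3]$, and $R(3)<3$. Moreover, $R(5/2)>5/2$ if and only if $h>\frac85(\frac1c-\frac12)$. For (4), this bound is $244/15<17$. So, for every $h\ge17$, the set $\{s\ne0,\ 5/2<z<3\}$ is a convergence domain, on which $|s_{k+1}|\le(1-\lambda/3)|s_k|$.

The same family shows that no single $h>1$ serves all triple roots. Fix $h>1$ and write

$$R(z)(z-\lambda)^2=\pi(z)-\lambda^2/c,$$

where $\pi$ is a cubic with leading coefficient $1-\lambda$ which does not depend on $c$. Choose $\bar z>\lambda$ such that $\pi(z)\le(1-\lambda/2)z(z-\lambda)^2$ for $z\ge\bar z$. Then choose $c>0$ with $\lambda^2/c>\sup_{z\le\bar z}\pi(z)$. Along any sequence with all $s_k\ne0$, the numbers $z_k$ become and remain negative, and from then on $|s_k|$ increases. A sequence with $s_0\ne0$ can reach the line $s=0$ only for countably many values of $z_0$. Hence the root is not $h$-attracting.

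We now return to the generalized equation.

**Corollary 3.1.** *Let $F=N_K$ for a polyhedron $K$, and let $f$ be of class $C^\infty$ near a solution $x^*$ of (1). Suppose that $-f(x^*)$ lies in the relative interior of $N_K(x^*)$. Let $\Pi$ be the orthogonal projection onto $L=N_K(x^*)^\perp$, and suppose that $0$ is a root of multiplicity at most four of*

$$\tilde f:L\to L,\qquad\tilde f(z)=\Pi f(x^*+z).$$

*Then, for every sufficiently large $h$, there is an open subset of $\mathbb R^n$, with $x^*$ in its closure, from each point of which a sequence satisfying (2) converges to $x^*$.*

*Proof.* By the relative interior assumption, the cone of Lemma 2.4 at $(x^*,-f(x^*))$ is the subspace $L$. Hence, for $x_k$ and $x_{k+1}$ in a neighborhood of $x^*$ depending on $h$, inclusion (2) is equivalent to

$$x_{k+1}\in x^*+L,\qquad \Pi\big[f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)\big]=0 .$$

If $x_k\in x^*+L$, this is the method (3) for $\tilde f$. Let $W\subset L$ be a small convergence domain given by Theorem 3.1. For $x_0\in x^*+W$, the linear system above is nonsingular, and its solution $x_1$ lies in $x^*+W$. By continuity, both facts persist for $x_0$ in an open neighborhood of $x^*+W$ in $\mathbb R^n$. ∎

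For the Karush–Kuhn–Tucker system of a nonlinear program, the relative interior assumption is strict complementarity. No second-order condition is needed beyond the bound on the multiplicity.

## 4. Instability of the method

We again take $F=\{0\}$. The first result shows that, in two unknowns, the sign condition of Proposition 3.3 is necessary, and that the convergence cannot be linear outside a null set.

**Theorem 4.1.** *Let $f$ be real analytic on a connected open set $\Omega\subset\mathbb R^2$. Suppose that $0$ is a root of corank one and finite multiplicity $m\ge4$, with $\chi\ne0$. For every $h>1$, there is a set $Z\subset\Omega$ of Lebesgue measure zero such that the following hold for $x_0\in\Omega\setminus Z$.*

*(i) If a sequence in $\Omega$ starts at $x_0$, satisfies (3) and converges to $0$, then $\|x_{k+1}\|/\|x_k\|\to1$.*

*(ii) If $m$ is odd and $\chi<0$, no such sequence exists.*

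*Consequently, the root is $h$-attracting for some $h>1$ if and only if $m$ is even or $\chi>0$.*

We first describe all convergent sequences. Scaling $y$ and $u$ together, and then $g$, we may assume that $\kappa=-1$ and $a=1$. Then $c=-1/\chi$.

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, let $(x_k)$ be a sequence of nonzero points which satisfies (3) and converges to $0$. Then $u_k\ne0$ for large $k$, and one of the following holds:*

*(a) $s_k/u_k$ is bounded for large $k$;*

*(b) $u_k/s_k\to0$ and $s_{k+1}/s_k\to1$.*

*If $m$ is odd and $\chi<0$, case (b) does not occur.*

*Proof.* Put $\Delta_k=s_{k+1}-s_k$. Lemma 2.1 gives

$$u_{k+1}=(1-\lambda+o(1))u_k-(1+o(1))\Delta_k^2, \tag{12}$$

$$\big[(1+o(1))u_k+O(|s_k|^{m-1})\big]\Delta_k=-\lambda(c+o(1))s_k^m+O(u_k^2). \tag{13}$$

Suppose first that $u_k>0$ for all large $k$. By (12), we then have $u_{k+1}\le(1-\lambda/2)u_k$ and $\Delta_k^2\le2u_k$. Hence

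$$|s_k|\le\sum_{j\ge k}|\Delta_j|=O(u_k^{1/2}).$$

Since $m\ge4$, relation (13) now gives $\Delta_k=O(u_k)$. Summing again, we get $s_k=O(u_k)$, which is (a).

Otherwise, (12) shows that $u_k\le0$ for all large $k$, and that

$$|u_{k+1}|\ge\tfrac12(1-\lambda)|u_k|+\tfrac12\Delta_k^2. \tag{14}$$

We claim that $u_k\ne0$ for large $k$ and that $s_k^{m-1}/u_k\to0$. If not, then $u_{k+1}=O(|s_{k+1}|^{m-1})$ along a subsequence, and $s_{k+1}\ne0$ there because $x_{k+1}\neq0$. Along this subsequence, (14) gives $\Delta_k=o(s_{k+1})$, since $m-1>2$. Thus $s_k\sim s_{k+1}$, and (14) also gives $u_k=O(|s_k|^{m-1})$. The left side of (13) is then $o(s_k^m)$, while the right side is equivalent to $-\lambda cs_k^m$. This contradiction proves the claim.

We may therefore solve (13):

$$\Delta_k=-\lambda(c+o(1))\frac{s_k^m}{u_k}+e_k,\qquad|e_k|\le C|u_k|. \tag{15}$$

By the claim, the first term is $o(s_k)$. Fix $M>4C/\lambda$. If $k$ is large and $|s_k|>M|u_k|$, then (15) and (12) give

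$$|s_{k+1}|\ge(1-\lambda/3)|s_k|,\qquad|u_{k+1}|\le(1-2\lambda/3)|u_k|+s_k^2 .$$

It follows that

$$\left|\frac{u_{k+1}}{s_{k+1}}\right|\le\frac{1-2\lambda/3}{1-\lambda/3}\left|\frac{u_k}{s_k}\right|+2|s_k| .$$

So, if $|s_k|>M|u_k|$ for one sufficiently large $k$, the same holds for all later $k$, and $u_k/s_k\to0$. By (15), we then have $\Delta_k=o(s_k)$, which is (b). If there is no such $k$, we are in case (a).

Finally, let $m$ be odd and $\chi<0$, so that $c>0$, and suppose that (b) holds. Then (a) fails, so $u_k<0$ for large $k$. The first term in (15) has the sign of $s_k$; let $A_k$ be its absolute value. We have $A_k\to0$, hence $\Delta_k^2=o(A_k+|u_k|)$. Therefore

$$|s_{k+1}|\ge|s_k|+A_k-C|u_k|,\qquad|u_{k+1}|\le(1-\lambda+o(1))|u_k|+o(A_k).$$

The quantity $\Psi_k=|s_k|-M|u_k|$ thus satisfies, for large $k$,

$$\Psi_{k+1}-\Psi_k\ge(1-o(1))A_k+(M\lambda-C-o(1))|u_k|\ge0 .$$

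By (b), it is also positive for large $k$. This contradicts $\Psi_k\to0$. ∎

*Proof of Theorem 4.1.* We show that the sequences of type (a) end on a fixed curve. The quadratic part of $g$ is $us+Qu^2$ for some $Q\in\mathbb R$. Put $s=\omega u$. The functions

$$\frac{g_s}{u}\qquad\text{and}\qquad\frac{g-ug_u}{u^2}$$

extend smoothly in $(u,\omega)$ to the line $u=0$, where they equal $1$ and $-Q$ respectively. By (8), $\Delta/u$ is smooth near this line and equals $\lambda Q$ on it. The whole step is determined smoothly by $x$ and $\Delta$. Using (9), we see that the method becomes a smooth map

$$G(u,\omega)=\Big((1-\lambda)u+O(u^2),\ \frac{\omega+\lambda Q}{1-\lambda}+O(u)\Big).$$

It fixes $(0,-Q)$, with eigenvalues $1-\lambda$ and $(1-\lambda)^{-1}$.

For a sequence of type (a), the numbers $\omega_k$ are bounded and

$$\omega_k+Q=(1-\lambda)(\omega_{k+1}+Q)+o(1).$$

Taking upper limits of absolute values gives $\omega_k\to-Q$. By Lemma 2.3, the sequence eventually lies on a fixed smooth curve. Let $\Gamma$ be the image of this curve in $\Omega$. It is a null set.

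The set $\Sigma=\{\det\nabla f=0\}$ contains $0$, and it is null by analyticity. The function $\det\nabla T_h$ is a quotient of analytic functions on $\Omega$. It is not identically zero, since $G$ is a local diffeomorphism at its fixed point. Hence $T_h$ is a local diffeomorphism outside a null set, and preimages of null sets under $T_h$ are null. So

$$Z=\bigcup_{k\ge0}T_h^{-k}(\Sigma\cup\Gamma)$$

is null.

A sequence starting outside $Z$ avoids both $0$ and $\Gamma$. If it converges to $0$, it is therefore of type (b). In that case $y_k=u_k+O(\|x_k\|^2)=o(s_k)$, which gives (i). Assertion (ii) follows from the last part of Lemma 4.1. The final equivalence follows from (ii) and Proposition 3.3. ∎

For instance, the root of

$$f(y,s)=\big(y-s^2,\ s^m+s(y-s^2)\big)$$

has $\chi=-1$. For odd $m\ge5$, it is not $h$-attracting for any $h>1$. The condition $\chi<0$ persists under small analytic perturbations which preserve the corank and the multiplicity. For $m=4$, the same system shows that the exception in Theorem 3.1(i) cannot be removed.

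This failure is caused by the discretization, however short the steps are. Indeed, the Newton flow $\dot x=-\nabla f(x)^{-1}f(x)$ satisfies $f(x(t))=e^{-t}f(x(0))$, so it preserves $u/g$. On the open set $\{s>0,\ |u|<|g|\}$ near the root, we have $u=O(s^m)$, $g\sim cs^m$ and $g_s\ne0$. The flow therefore converges to the root from every point of this set close enough to it.

Our last result treats the even multiplicities. It also allows $h$ to vary and to have either sign.

**Theorem 4.2.** *Let $m\ge6$ be even, let $0<\varepsilon<1$, and let*

$$f(y,s)=\big(y-s^2,\ s^m-(y-s^2)^2\big).$$

*The root $0$ has multiplicity $m$, and it has a neighborhood $V$ with the following property. If a sequence in $V$ with $x_0\ne0$ satisfies (3), with $h$ replaced by numbers $h_k$ such that $\varepsilon\le|h_k|\le1/\varepsilon$, then it does not converge to $0$.*

*Proof.* Here $g(0,s)=s^m$, which gives the multiplicity. With $\lambda_k=1/h_k$, the method is exactly

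$$ms_k^{m-1}\Delta_k=-\lambda_k(s_k^m+u_k^2),\qquad u_{k+1}=(1-\lambda_k)u_k-\Delta_k^2. \tag{16}$$

If $s_k=0$, the first equation forces $x_k=0$.

Suppose that $x_k\ne0$ and $x_{k+1}=0$. Then $\Delta_k=-s_k\neq0$, so $u_k^2=O(s_k^m)$, and

$$s_k^2=(1-\lambda_k)u_k=O(|s_k|^3).$$

This is impossible if $V$ is small. Hence $s_k\ne0$ for all $k$, and (16) gives

$$|\Delta_k|\ge\frac{\varepsilon}{m}|s_k|. \tag{17}$$

Suppose now that $x_k\to0$. Then $\Delta_k\to0$, and the first equation of (16) gives $u_k^2=o(|s_k|^{m-1})$. In particular, $u_k=o(s_k^2)$. The second equation then yields

$$\Delta_k^2=o(s_k^2+s_{k+1}^2)=o(s_k^2+\Delta_k^2).$$

Thus $\Delta_k=o(s_k)$, which contradicts (17). ∎

By Theorems 4.1 and 4.2, for every $m\ge5$ there is a polynomial system in two unknowns with a root of multiplicity $m$ which is not $h$-attracting for any $h>1$. The bound $m\le4$ in Theorem 3.1 is therefore optimal.
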